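\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fid}{\mathsf{Fid}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\val}{\mathrm{val}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\LARGE\bf Limits of Pre- and Post-Processing\\ for Reprogramming a Frozen Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

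\begin{document}
\maketitle

\begin{abstract}
We ask how well a frozen randomized classifier can be made to imitate a target classifier, or to solve a new task, when both its input and its output may be processed. Exact imitation is Shannon's inclusion order, and the least imitation error is the Shannon deficiency. Constant-factor approximations of the best fidelity were known when one of the two classifiers is noiseless. We settle the general case. A linear program and a randomized rounding attain one half of the optimal fidelity for every pair of classifiers. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm attains a larger constant, even when exact imitation is possible. We then replace fidelity with accuracy on a classification task, and show that the best approximation factor is logarithmic in the number of classes.
\end{abstract}

\section{Introduction}

Trained models are often reused without changing their parameters. In model reprogramming and visual prompting, the input of a new task is transformed into an input of a frozen model, and the model's answer is mapped to a label of the new task \cite{elsayed,chen}. We call such a pair of a pre-processor and a post-processor a \emph{wrapper}.

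The basic question about wrappers can be stated on finite alphabets. A frozen classifier $W$ and a target classifier $V$ are given as conditional distributions, and we want the wrapper around $W$ that comes closest to $V$. With a post-processor alone, this is the comparison of statistical experiments of Blackwell and Le Cam \cite{blackwell,lecam}, and it is a linear program. It is also a linear program with a pre-processor alone. When both are allowed, exact imitation is the \emph{inclusion} order introduced by Shannon in 1958 \cite{shannon}, and the least error is Raginsky's \emph{Shannon deficiency} \cite{raginsky}. The two processors now enter as a product, and there are exponentially many pairs to choose from.

Zhang and Tepedelenlioglu \cite{zhang} asked how inclusion can be determined, analytically or numerically. They gave conditions for special channels and a convex program of exponential size. Nasser \cite{nasser} characterized the order through payoffs in games. An exact efficient test cannot be expected, because including a noiseless channel means having a zero-error code, and this is the independent set problem. The remaining question is how well the best wrapper can be approximated. In this paper we answer it, both for imitation and for classification accuracy.

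The closest earlier results treat the two cases in which one classifier is an identity channel. If $V$ is the identity, the problem is channel coding. Barman and Fawzi \cite{barman} showed that the optimum can then be approximated within $1-1/e$, and that any better factor is NP-hard. If $W$ is the identity, the problem is channel simulation, and Berta, Fawzi and Oufkir \cite{berta} obtained the factor $1-1/e$. Conversion between two noisy channels has been studied for long blocks of independent uses \cite{haddadpour,oufkir}. For a single use of two arbitrary channels, we know of no earlier constant-factor algorithm, and of no hardness beyond that of \cite{barman}.

Our proofs use several existing tools. The linear program is the non-signaling relaxation from information theory \cite{cubitt,matthews,jose}. The rounding uses the coupling of Li and Anantharam \cite{li}, who also applied it to pairs consisting of a channel input and a reconstruction. Our contribution there is to extract the coupled distributions from a solution of the linear program and to prove that at most a factor of two is lost. The hardness results start from label cover \cite{moshkovitz,dinur}. Placing the same random structure on both sides of an instance, so that only the intended correspondence is useful, is an idea of Makarychev, Manokaran and Sviridenko \cite{makarychev} for quadratic assignment.

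Our results are the following.
\begin{itemize}
\item We round a linear program of polynomial size to a wrapper with at least $1/2-\varepsilon$ times the optimal fidelity, for all $W$ and $V$.
\item We prove that distinguishing fidelity $1$ from fidelity at most $1/2+\varepsilon$ is NP-hard under randomized reductions. The approximation threshold is therefore exactly $1/2$, and the best additive error for the Shannon deficiency is exactly $1/4$.
\item For a task with label set $\cT$, we approximate the best accuracy within a factor $O(\log|\cT|)$, and we prove a matching $\Omega(\log|\cT|)$ hardness bound.
\item We show, with no complexity assumption, that the worst-case gap of the linear program is exactly two.
\end{itemize}
Section~\ref{sec:model} defines wrappers and the two performance measures. Section~\ref{sec:design} gives the algorithm, and Section~\ref{sec:hard} shows that it cannot be improved. Section~\ref{sec:con} concludes. All proofs are in the appendices.

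\section{Model Description}\label{sec:model}

The frozen classifier $W(y|x)$ has input set $\cX$ and output set $\cY$. For example, $\cX$ may be a pool of prompts and $W(\cdot|x)$ the distribution of the answer to prompt $x$. The new task has input set $\cS$ and label set $\cT$. All four sets are finite, and all distributions are given as tables of rational numbers.

\begin{defn}
A \emph{wrapper} is a probability distribution over pairs of maps $f:\cS\to\cX$ and $g:\cY\to\cT$. On input $s$, it draws $(f,g)$, obtains one answer $y\sim W(\cdot|f(s))$, and returns $g(y)$. The resulting classifier is
\begin{equation}\label{eq:vhat}
\hat V(t|s)=\sum_{x,y}W(y|x)\Pr\big(f(s)=x,\ g(y)=t\big).
\end{equation}
\end{defn}

The two processors may share random coins, as in \cite{shannon}. The post-processor does not see $s$, since otherwise it could ignore the frozen classifier.

\subsection{Fidelity Measure}

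For nonnegative vectors $A$ and $B$ indexed by $\cT$, let $\ov(A,B)=\sum_t\min\{A(t),B(t)\}$. For probability vectors, this overlap equals one minus the total variation distance.

\begin{defn}
The \emph{fidelity} of a wrapper to a target $V(t|s)$ is $\min_s\ov(\hat V(\cdot|s),V(\cdot|s))$. Its maximum over all wrappers is denoted by $\Fid(W,V)$.
\end{defn}

Thus $W$ includes $V$ if and only if $\Fid(W,V)=1$, and the Shannon deficiency is $1-\Fid(W,V)$.

\subsection{Accuracy Measure}

\begin{defn}
A \emph{task} is a joint distribution $P(s,t)$ of an input and its true label. The \emph{accuracy} of a wrapper is $\sum_{s,t}P(s,t)\hat V(t|s)$. Its maximum over all wrappers is denoted by $\Acc(W,P)$.
\end{defn}

Always returning the most frequent label shows that $\Acc(W,P)\ge1/|\cT|$.

\begin{rem}
The tables may be estimated from black-box calls. If every row of $W$ and $V$ is known within $\varepsilon$ in total variation, then the fidelity of every wrapper is known within $2\varepsilon$.
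\end{rem}

\section{Designing the Wrapper}\label{sec:design}

We first relax the design problem to a linear program, and then turn its solution into a pre-processor and a post-processor.

\subsection{Linear Programming Formulation}

Let $p(x|s)$ and $r(t|y)$ be conditional distributions, and let $z(s,x,y,t)\ge0$. We call $(p,r,z)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_t z(s,x,y,t)\le p(x|s)\quad\forall s,x,y,
\qquad\qquad
\sum_x z(s,x,y,t)\le r(t|y)\quad\forall s,y,t.
\end{equation}
Write $V_z(t|s)=\sum_{x,y}W(y|x)z(s,x,y,t)$. The triple has \emph{level} $F$ if $\sum_tV_z(t|s)=F$ for every $s$. Define
\begin{equation}\label{eq:lp}
\begin{split}
\LP(W,V)=\max_{F,p,r,z}~~&F\\
\text{s.t.}~~&(p,r,z)\text{ is admissible and has level }F,\\
&V_z(t|s)\le V(t|s)\quad\forall s,t.
\end{split}
\end{equation}
This linear program has $O(|\cS||\cX||\cY||\cT|)$ variables and constraints.

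\begin{lem}\label{lem:relax}
(a) Every wrapper gives a triple that satisfies \eqref{eq:adm} with equality and has $V_z=\hat V$.

(b) If $(p,r,z)$ is admissible and $0\le V'\le V_z$ entrywise, then $V'=V_{z'}$ for an admissible $(p,r,z')$.

(c) $\Fid(W,V)\le\LP(W,V)$.
\end{lem}
The proof is in Appendix~\ref{app:relax}.

\subsection{Pre-processor and Post-processor}\label{sec:round}

Fix an admissible triple of level $F>0$ and a distribution $\mu$ with full support on $\cS$. Then
\[
J(s,x,y,t)=\frac1F\,\mu(s)W(y|x)z(s,x,y,t)
\]
is a probability distribution. We use the same letter for its marginals and conditionals, so that $J(s)=\mu(s)$ and $J(t|s)=V_z(t|s)/F$. Let
\[
\bar p(x)=\sum_s\mu(s)p(x|s),\qquad \bar r(t)=\sum_yJ(y)r(t|y).
\]

Think of a pair $(x,t)$ as an agreement that the frozen input $x$ stands for the label $t$. Each processor picks such a pair, using its own distribution on $\cX\times\cT$:
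\[
A_s(x,t)=\bar p(x)J(t|s),\qquad B_y(x,t)=J(x|y)\bar r(t).
\]
Draw independent standard exponential variables $E_{x,t}$, shared by both processors, and set
\begin{equation}\label{eq:race}
f(s)=\text{first entry of }\argmin_{(x,t)}\frac{E_{x,t}}{A_s(x,t)},
\qquad
g(y)=\text{second entry of }\argmin_{(x,t)}\frac{E_{x,t}}{B_y(x,t)}.
\end{equation}
Division by zero gives $+\infty$, and $g(y)$ is arbitrary if $J(y)=0$. Let $\hat V_\mu$ be the classifier given by this wrapper.

\begin{lem}\label{lem:round}
There are numbers $o_\mu(s)\in[0,F]$, computable in polynomial time, such that
\[
\ov\big(\hat V_\mu(\cdot|s),V_z(\cdot|s)\big)\ge o_\mu(s)\quad\forall s,
\qquad\qquad
\sum_s\mu(s)o_\mu(s)\ge\frac F2 .
\]
\end{lem}
The proof is in Appendix~\ref{app:round}.

The chance that the processors agree is controlled by a ratio $\alpha/(\alpha+\beta)$. Here $\alpha$ is a likelihood ratio that the frozen classifier supplies, and $\beta$ is one that the target requires. The constraints \eqref{eq:adm} and Jensen's inequality let us replace $\alpha$ by an independent copy of $\beta$. The ratio then has mean $1/2$ by symmetry.

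\subsection{Properties of the Design}

Lemma~\ref{lem:round} is a guarantee on average over $\mu$. Mixing the wrappers for several choices of $\mu$ makes it hold for every input.

\begin{prop}\label{prop:fid}
Let $\varepsilon>0$.
\begin{enumerate}
\item Given an admissible triple of level $F$, one can construct and sample from a wrapper with
\[
\ov\big(\hat V(\cdot|s),V_z(\cdot|s)\big)\ge\Big(\frac12-\varepsilon\Big)F\qquad\forall s,
\]
in time polynomial in the input size and $1/\varepsilon$.
\item For all $W$ and $V$,
\[
\tfrac12\LP(W,V)\le\Fid(W,V)\le\LP(W,V).
\]
A wrapper of fidelity at least $(\frac12-\varepsilon)\Fid(W,V)$ can be found in polynomial time.
\item The number $1-\frac34\LP(W,V)$ is within $1/4$ of the Shannon deficiency.
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:fid}.

The rounding keeps half of the mass of $V_z$, but we do not control which half. This matters for accuracy, because some labels are worth more than others. We therefore apply the rounding to the most valuable part of each row.

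\begin{prop}\label{prop:acc}
Let $a=\Acc(W,P)$. One can find in polynomial time a wrapper with accuracy at least
\[
\frac{a}{5\ln(e/a)}\ \ge\ \frac{a}{5\ln(e|\cT|)} .
\]
\end{prop}
The proof is in Appendix~\ref{app:acc}.

\section{Comparison with Other Efficient Methods}\label{sec:hard}

We now show that no polynomial-time method improves on the constant in Proposition~\ref{prop:fid}, or on the order of the loss in Proposition~\ref{prop:acc}.

\begin{prop}\label{prop:hardfid}
For every fixed $\varepsilon>0$, there is a randomized polynomial-time map from Boolean formulas to pairs $(W,V)$ with the following properties.
\begin{enumerate}
\item If the formula is satisfiable, then $\Fid(W,V)=1$, and a deterministic wrapper attains this value.
\item Otherwise, $\Fid(W,V)\le\frac12+\varepsilon$ with probability at least $0.9$.
\end{enumerate}
Hence, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm approximates $\Fid$ within a constant factor above $1/2$, or the Shannon deficiency within a constant additive error below $1/4$.
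\end{prop}
The proof is in Appendices~\ref{app:inst} and~\ref{app:hardfid}.

The result also covers algorithms that output an efficiently samplable wrapper, since its fidelity can be estimated by sampling. The general problem is thus strictly harder than the two noiseless cases, where the factor $1-1/e$ is attainable \cite{barman,berta}.

\begin{prop}\label{prop:hardacc}
Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm finds a wrapper with accuracy at least $300\,\Acc(W,P)/\ln|\cT|$ on all instances with $|\cT|$ sufficiently large.
\end{prop}
The proof is in Appendix~\ref{app:hardacc}.

Both propositions use one construction. Every task input has a list of random labels, and the frozen classifier has inputs that produce shifted copies of this list. A satisfying assignment tells the post-processor how to undo all shifts at once. Without such an assignment, the pre-processor can do little better than aim at a single label on the list. Equal weights on the list give the threshold $1/2$. Weights that decay like the inverse square root of the position give the logarithm.

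The same construction shows that our analysis of \eqref{eq:lp} is tight, with no complexity assumption.

\begin{prop}\label{prop:gap}
For every $\varepsilon>0$, there are $W$ and $V$ with $\LP(W,V)=1$ and $\Fid(W,V)\le\frac12+\varepsilon$.
\end{prop}
The proof is in Appendix~\ref{app:gap}.

\section{Conclusion}\label{sec:con}

We determined how well a pre-processor and a post-processor for a frozen classifier can be designed together in polynomial time. For imitating a target, the approximation threshold is $1/2$. For classification accuracy, the best factor has order $\log|\cT|$. One rounding scheme gives both algorithms, and one reduction gives both lower bounds. The reduction is randomized, and we have not determined the constant in front of the logarithm. Our algorithms concern explicit tables and unrestricted processors, and do not address parametric families such as additive prompts.

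\newpage
\appendix
\section*{\LARGE Appendices}

\section{Proof of Lemma~\ref{lem:relax}}\label{app:relax}

For (a), take $p(x|s)=\Pr(f(s)=x)$, $r(t|y)=\Pr(g(y)=t)$ and $z(s,x,y,t)=\Pr(f(s)=x,\,g(y)=t)$.

For (b), multiply $z(s,x,y,t)$ by $V'(t|s)/V_z(t|s)\in[0,1]$, with $0/0=0$. This preserves \eqref{eq:adm}.

For (c), take a wrapper of fidelity $F$. Every row of $\min\{\hat V,V\}$ has mass at least $F$. Scale each row down to mass $F$, and apply (a) and (b). The result is feasible for \eqref{eq:lp}. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\textbf{The coupling.} We first derive the finite form of the matching lemma of \cite{li}. Let $A$ and $B$ be distributions on a finite set, and let $E_i$ be independent standard exponentials. Suppose that $A(i),B(i)>0$. Up to null events, $i$ minimizes both $E_j/A(j)$ and $E_j/B(j)$ exactly when
\[
E_j>E_i\max\{A(j)/A(i),\,B(j)/B(i)\}\qquad\forall j\ne i.
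\]
Integrating over $E_i$ shows that this event has probability
\begin{equation}\label{eq:match}
\Big(\sum_j\max\Big\{\frac{A(j)}{A(i)},\frac{B(j)}{B(i)}\Big\}\Big)^{-1}
\ge\Big(\frac1{A(i)}+\frac1{B(i)}\Big)^{-1}=\frac{A(i)B(i)}{A(i)+B(i)} .
\end{equation}

\textbf{A bound for each input.} Below, $(x,y)$ ranges over pairs with $J(x,y)>0$, and $(s,t)$ over pairs with $J(s,t)>0$. For these pairs, \eqref{eq:adm} gives $\bar p(x)>0$ and $\bar r(t)>0$. Define the positive numbers
\[
\alpha(x,y)=\frac{W(y|x)}{F\,J(y)},\qquad \beta(s,t)=\frac{J(t|s)}{\bar r(t)} .
\]
The first constraint in \eqref{eq:adm} gives
\[
J(x|y)=\alpha(x,y)\sum_{s',t'}\mu(s')z(s',x,y,t')\le\alpha(x,y)\,\bar p(x).
\]
Hence $A_s(x,t)+B_y(x,t)\le\bar p(x)\bar r(t)\big(\alpha(x,y)+\beta(s,t)\big)$. By \eqref{eq:race} and \eqref{eq:match},
\[
\Pr\big(f(s)=x,\ g(y)=t\big)\ge\frac{J(t|s)J(x|y)}{\alpha(x,y)+\beta(s,t)} .
\]
Substitute this in \eqref{eq:vhat}, and use $W(y|x)J(x|y)=F\alpha(x,y)J(x,y)$ and $FJ(t|s)=V_z(t|s)$. We obtain
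\[
\hat V_\mu(t|s)\ge V_z(t|s)\,\kappa(\beta(s,t)),
\qquad\text{where}\qquad
\kappa(b)=\sum_{x,y}J(x,y)\frac{\alpha(x,y)}{\alpha(x,y)+b}.
\]
Since $0\le\kappa\le1$, the first claim holds with $o_\mu(s)=\sum_tV_z(t|s)\kappa(\beta(s,t))\in[0,F]$.

\textbf{The average.} Fix $b>0$. The function $\varphi(v)=v^2/(v+b)$ is convex on $[0,\infty)$, and $\varphi(0)=0$. For each $(s,t)$, define the weights
\[
\omega_{s,t}(x,y)=\frac{J(y)\,z(s,x,y,t)}{\bar r(t)} .
\]
By the second constraint in \eqref{eq:adm}, they sum to at most one. The definitions also give
\[
J(s,x,y,t)=\mu(s)\bar r(t)\,\omega_{s,t}(x,y)\,\alpha(x,y),
\qquad
\sum_{x,y}\omega_{s,t}(x,y)\,\alpha(x,y)=\beta(s,t).
\]
Apply Jensen's inequality, placing any missing weight at zero:
\begin{align*}
\kappa(b)&=\sum_{s,t}\mu(s)\bar r(t)\sum_{x,y}\omega_{s,t}(x,y)\,\varphi(\alpha(x,y))\\
&\ge\sum_{s,t}\mu(s)\bar r(t)\,\varphi(\beta(s,t))
=\sum_{s,t}J(s,t)\frac{\beta(s,t)}{\beta(s,t)+b}.
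\end{align*}
Let $\beta_1$ and $\beta_2$ be the values of $\beta$ at two independent draws from $J(s,t)$. Then
\[
\sum_s\mu(s)o_\mu(s)=F\,\E[\kappa(\beta_2)]\ge F\,\E\Big[\frac{\beta_1}{\beta_1+\beta_2}\Big]=\frac F2,
\]
where the last step is by symmetry. \qed

\section{Proof of Proposition~\ref{prop:fid}}\label{app:fid}

\begin{enumerate}
\item We may assume $F>0$. We use the exponential weights algorithm \cite[Chapter 2]{cesa}. For any loss vectors $\ell_1,\dots,\ell_n\in[0,1]^{\cS}$, it chooses distributions $\mu_j$ of full support, each depending only on earlier losses, such that
\[
\frac1n\sum_{j=1}^n\ell_j(s)\ge\frac1n\sum_{j=1}^n\langle\mu_j,\ell_j\rangle-\sqrt{\frac{\ln|\cS|}{2n}}\qquad\forall s.
\]
Take $\ell_j=o_{\mu_j}/F$ and $n=\lceil\varepsilon^{-2}\ln(2|\cS|)\rceil$. By Lemma~\ref{lem:round}, the right side is at least $\frac12-\varepsilon/\sqrt2$.

Our wrapper picks $j$ uniformly and runs \eqref{eq:race} with $\mu_j$. The overlap is concave in its first argument, so for every $s$ it is at least $(\frac12-\varepsilon/\sqrt2)F$. Using polynomially many bits for the weights and the exponential variables adds an error smaller than the remaining slack.

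\item Apply part 1 to an optimal solution of \eqref{eq:lp}. Since $V_z\le V$, the wrapper has fidelity at least $(\frac12-\varepsilon)\LP(W,V)$. Letting $\varepsilon\to0$ gives the lower bound. The upper bound is Lemma~\ref{lem:relax}(c).

\item By part 2, $|\Fid-\frac34\LP|\le\frac14\LP\le\frac14$. \qed
\end{enumerate}

\section{Proof of Proposition~\ref{prop:acc}}\label{app:acc}

Discard inputs with $P(s)=0$. Maximize $\sum_{s,t}P(s,t)V_z(t|s)$ over the triples that satisfy \eqref{eq:adm} with equality. This is a linear program. Each row of its optimal $V_z$ is a probability vector, and by Lemma~\ref{lem:relax}(a) its value $a^*$ satisfies $a\le a^*\le1$.

For $F\in(0,1]$, define the quantiles
\[
\theta_s(F)=\max\Big\{\theta:\sum_{t:\,P(t|s)\ge\theta}V_z(t|s)\ge F\Big\},
\qquad
\bar\theta(F)=\sum_sP(s)\theta_s(F).
\]
Then $0\le\bar\theta\le1$ and $a^*=\int_0^1\bar\theta(F)\,dF$. The function $\bar\theta$ is a left-continuous step function with at most $|\cS||\cT|$ pieces. We can therefore find a maximizer $F_0$ of $F\bar\theta(F)$ by checking their right endpoints. Let $\Lambda=F_0\bar\theta(F_0)$. We have
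\[
a^*\le\int_0^1\min\{1,\Lambda/F\}\,dF=\Lambda\ln(e/\Lambda).
\]
Put $L=\ln(e/a^*)\ge1$. The function $v\ln(e/v)$ increases on $(0,1]$. At $v=a^*/(2L)$ it equals $a^*(L+\ln(2L))/(2L)$, which is less than $a^*$. Hence $\Lambda\ge a^*/(2L)$.

In row $s$ of $V_z$, keep only the labels with $P(t|s)\ge\theta_s(F_0)$, and scale what remains down to mass $F_0$. By Lemma~\ref{lem:relax}(b), this gives an admissible triple of level $F_0$. Apply part 1 of Proposition~\ref{prop:fid} with $\varepsilon=1/10$. On every input $s$, the wrapper returns a label with $P(t|s)\ge\theta_s(F_0)$ with probability at least $2F_0/5$. Its accuracy is therefore at least
\[
\frac25\Lambda\ge\frac{a^*}{5\ln(e/a^*)}\ge\frac{a}{5\ln(e/a)} .
\]
The second inequality in the proposition follows from $a\ge1/|\cT|$. \qed

\section{The Random Instance}\label{app:inst}

A \emph{label cover} instance $G$ consists of a bipartite multigraph with edge set $\mathcal E$ and no isolated vertices, an alphabet $\Sigma=\{0,\dots,|\Sigma|-1\}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. An assignment $\sigma$ satisfies the edge $e$ from a left vertex $u$ to a right vertex $v$ if $\pi_e(\sigma(u))=\sigma(v)$. Let $\val(G)$ be the largest fraction of edges that an assignment satisfies, and let $N=\max\{|\mathcal E|,|\Sigma|\}$.

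\begin{fact}[\cite{moshkovitz,dinur}]\label{fact:lc}
For every constant $c>0$, it is NP-hard to distinguish $\val(G)=1$ from $\val(G)\le(\ln N)^{-c}$.
\end{fact}

We use $c=2$. Instances with bounded $N$ can be solved directly, so we assume that $N$ is large. All asymptotic notation refers to $N\to\infty$ and is uniform in $G$.

\textbf{Construction.} Let
\[
D=N^2,\qquad M=N^{20},\qquad m=N^{28}.
\]
Give each right vertex $v$ the \emph{cloud} $\{v\}\times\mathbb Z_{M\deg(v)}$. Let $\cY=\cT$ be the union of the clouds. Its size is $k=M|\mathcal E|\le N^{21}$. For $t\in\cT$ and $b\in\Sigma$, the points $t\pm b$ are obtained by shifting $t$ cyclically in its cloud.

Let $\cS=\{1,\dots,m\}$. Independently for each $s$, draw a \emph{record} as follows. Pick a left vertex $u_s$ with probability proportional to its degree. Then, independently for $i=1,\dots,D$, pick a uniform edge $e_{s,i}$ at $u_s$ and a uniform point $t_{s,i}$ in the cloud of its right endpoint. Let $\cX=\cS\times\Sigma$, and define
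\[
y_i(s,a)=t_{s,i}+\pi_{e_{s,i}}(a),\qquad \cY(x)=\{y_1(x),\dots,y_D(x)\}.
\]
For a probability vector $w=(w_1,\dots,w_D)$, to be chosen later, set
\begin{equation}\label{eq:inst}
W(y|x)=\sum_iw_i\one\{y_i(x)=y\},\qquad V(t|s)=\sum_iw_i\one\{t_{s,i}=t\}.
\end{equation}

We use two properties of a record repeatedly. First, each $e_{s,i}$ is uniform on $\mathcal E$, and each $t_{s,i}$ is uniform on $\cT$. Second, given $u_s$, the pairs $(e_{s,i},t_{s,i})$ are i.i.d., and neither $t_{s,i}$ nor $y_i(s,a)$ takes any value with probability above $1/M$.

\textbf{Satisfiable instances.} Suppose that $\sigma$ satisfies every edge. Let $f(s)=(s,\sigma(u_s))$, and let $g(y)=y-\sigma(v)$ on the cloud of $v$. Then $g(y_i(f(s)))=t_{s,i}$ for all $s$ and $i$. For every choice of $w$, this deterministic wrapper has
\begin{equation}\label{eq:complete}
\hat V=V .
\end{equation}

\textbf{Uniform estimates.} Write $\hat\E$ for the average over $s\in\cS$. There are $k^k$ maps $g:\cY\to\cT$, and
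\begin{equation}\label{eq:union}
k^k\exp(-2mN^{-6})\le\exp\big(21N^{21}\ln N-2N^{22}\big)=o(1).
\end{equation}
Consider a family of at most $k^k$ functions $\psi$ from records to $[0,1]$, fixed before the records are drawn. By Hoeffding's inequality and \eqref{eq:union}, with probability $1-o(1)$,
\begin{equation}\label{eq:uniform}
\hat\E\psi\le\E\psi+N^{-3}\qquad\text{for every $\psi$ in the family.}
\end{equation}

Call $s$ \emph{generic for $g$} if both of the following hold.
\begin{enumerate}[(i)]
\item For every $x=(s',a)$ with $s'\ne s$, at most one index $j$ has $t_{s,j}\in g(\cY(x))$.
\item For every $a$ and all $i\ne j$, we have $g(y_i(s,a))\ne t_{s,j}$.
\end{enumerate}

\begin{lem}\label{lem:typical}
With probability $1-o(1)$, all of the following hold.

(a) $|\cY(x)|\ge D-1$ for every $x\in\cX$.

(b) For every $g$, the fraction of $s$ that are not generic for $g$ is at most $6N^{-3}$.

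(c) For every $h$ and all $x_1,\dots,x_h\in\cX$,
\[
|\cY(x_1)\cup\dots\cup\cY(x_h)|\le k\big(1-e^{-hD/k}+2N^{-1/4}\big).
\]
\end{lem}

\begin{proof}
(a) If $|\cY(x)|\le D-2$, then two of the $y_i(x)$ each repeat an earlier entry. This has probability at most $D^2(D/M)^2$. A union bound over $|\cX|\le mN$ inputs gives $mND^4/M^2=N^{-3}$.

(b) Fix $g$ and reveal the records in increasing order of $s$. Given the earlier records and $u_s$, each set $g(\cY(s',a))$ with $s'<s$ is fixed and has at most $D$ points. The conditional probability that (i) fails through some $s'<s$ is therefore at most $mND^2(D/M)^2=N^{-3}$. By the Azuma--Hoeffding inequality, this happens for more than $2mN^{-3}$ values of $s$ with probability at most $\exp(-2mN^{-6})$.

Revealing the records in decreasing order gives the same bound for failures through $s'>s$. Condition (ii) depends only on the record of $s$ and fails with probability at most $ND^2/M\le N^{-3}$, so the same bound holds for it too. Add the three counts and apply \eqref{eq:union}.

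(c) The right side increases with $h$, and it exceeds $k$ when $h>h_0=(k/D)\ln N$. It thus suffices to consider $h\le h_0$ distinct inputs. Fix them, and let $h_s\le N$ be the number with first coordinate $s$. Condition on all vertices $u_s$ and edges $e_{s,i}$. The points $t_{s,i}$ are then independent.

Let $\rho_{s,i}(y)$ be the probability that $y=y_i(s,a)$ for one of the chosen inputs $(s,a)$. Then $\rho_{s,i}(y)\le N/M$ and $\sum_{s,i,y}\rho_{s,i}(y)\le hD$. Use $1-\rho\ge e^{-\rho-\rho^2}$ for $\rho\le1/2$, and then Jensen's inequality over $y$. The expected size of the union is
\[
\sum_y\Big(1-\prod_{s,i}(1-\rho_{s,i}(y))\Big)
\le k\big(1-e^{-(1+N/M)hD/k}\big)\le k\big(1-e^{-hD/k}+N/M\big).
\]
Changing $t_{s,i}$ changes the size by at most $h_s$, and $\sum_{s,i}h_s^2\le DNh\le kN\ln N$. By McDiarmid's inequality, the size exceeds its mean by $kN^{-1/4}$ with probability at most $\exp(-2kN^{-3/2}/\ln N)$. The number of choices of inputs is at most
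\[
(|\cX|+1)^{h_0}\le\exp\big(30kN^{-2}\ln^2N\big).
\]
A union bound completes the proof.
\end{proof}

\textbf{Unsatisfiable instances.} For a map $g$, define
\[
n_g(t)=|g^{-1}(t)|,\qquad c_g(t)=\max_{x\in\cX}W\big(g^{-1}(t)\,\big|\,x\big).
\]
The mean of $n_g$ over $\cT$ is one. The number $c_g(t)$ is the best probability of producing the single label $t$. To bound what $s$ can gain from its own inputs $(s,a)$, define for a nonzero vector $\lambda\ge0$
\[
\psi_{g,\lambda}(s)=\max_{a\in\Sigma}\sum_{i=1}^D\lambda_i\one\{g(y_i(s,a))=t_{s,i}\}.
\]
This is a function of the record of $s$ alone.

\begin{lem}\label{lem:own}
If $\val(G)\le(\ln N)^{-2}$, then for every fixed $g$ and $\lambda$,
\[
\E\psi_{g,\lambda}\le\|\lambda\|_\infty\ln N+\frac{4\|\lambda\|_1}{\ln N}.
\]
\end{lem}

\begin{proof}
Let $\tau(u,a)=\Pr\big(g(y_1(s,a))=t_{s,1}\mid u_s=u\big)$ and $\tau(u)=\max_a\tau(u,a)$. For $t\in\cT$, define the list $\mathcal L(t)=\{b\in\Sigma:g(t+b)=t\}$. The points $t+b$ are distinct, so $|\mathcal L(t)|\le n_g(t)$.

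We build a random assignment. Give each left vertex $u$ a value $a_u$ that attains $\tau(u)$. For each right vertex, pick a uniform point $t$ in its cloud and then a uniform element of $\mathcal L(t)$. If the list is empty, use any value.

For a uniform edge $e=(u,v)$, the point $t$ picked at $v$ is uniform on $\cT$. The event $\pi_e(a_u)\in\mathcal L(t)$ has probability $\E\tau(u_s)$. By Markov's inequality, $|\mathcal L(t)|>\ln N$ has probability at most $1/\ln N$. Hence
\[
\val(G)\ge\frac{\E\tau(u_s)-1/\ln N}{\ln N},
\qquad\text{which gives}\qquad
\E\tau(u_s)\le\frac2{\ln N}.
\]

By scaling, we may assume $\|\lambda\|_\infty=1$. Given $u_s=u$, the indicators for a fixed $a$ are independent with mean $\tau(u,a)$. Since $e^v-1\le2v$ on $[0,1]$, Jensen's inequality gives
\[
\E[\psi_{g,\lambda}\mid u_s=u]\le\ln\sum_a\prod_i\big(1+2\lambda_i\tau(u,a)\big)\le\ln N+2\|\lambda\|_1\tau(u).
\]
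Averaging over $u_s$ proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop:hardfid}}\label{app:hardfid}

Use \eqref{eq:inst} with $w_i=1/D$. If $\val(G)=1$, then \eqref{eq:complete} gives fidelity one. Suppose that $\val(G)\le(\ln N)^{-2}$. For maps $f$ and $g$, let
\[
R_{f,g}(s)=\Pr_{y\sim W(\cdot|f(s))}\big(g(y)\in\{t_{s,1},\dots,t_{s,D}\}\big).
\]
We show that, with probability $1-o(1)$,
\begin{equation}\label{eq:half}
\max_{f,g}\hat\E R_{f,g}\le\frac12+o(1).
\end{equation}
For any wrapper, the overlap at $s$ is at most the mass that $\hat V(\cdot|s)$ puts on the support of $V(\cdot|s)$. This mass is the mean of $R_{f,g}(s)$ over the wrapper's coins. So \eqref{eq:half} implies $\Fid(W,V)\le\frac12+o(1)$, and the proposition follows from Fact~\ref{fact:lc}.

\textbf{The good event.} For $H\subseteq\cT$, let $\chi_H(s)$ indicate that some $t_{s,j}$ lies in $H$. Assume the conclusions of Lemma~\ref{lem:typical}, and assume \eqref{eq:uniform} for the families $\{\psi_{g,w}\}_g$ and $\{\chi_H\}_H$. This event has probability $1-o(1)$.

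Put $\nu=D/k$ and $\Gamma(h)=1-e^{-\nu h}$. Conditioning on $u_s$ and using concavity gives $\E\chi_H\le1-(1-|H|/k)^D$. For $0\le v\le D$, we have $e^{-v}-(1-v/D)^D\le v^2e^{-v}/D\le1/D$. Therefore
\begin{equation}\label{eq:hit}
\hat\E\chi_H\le\Gamma(|H|)+2/D\qquad\forall H\subseteq\cT .
\end{equation}

\textbf{Reduction to a single label.} Fix $f$ and $g$, and let $s$ be generic for $g$. If $f(s)$ has first coordinate $s$, then (ii) gives $R_{f,g}(s)\le\psi_{g,w}(s)$. Otherwise, (i) gives $R_{f,g}(s)\le\max_jc_g(t_{s,j})$. By Lemma~\ref{lem:own} and \eqref{eq:uniform}, $\hat\E\psi_{g,w}=o(1)$. With $c'(t)=\max\{c_g(t)-1/D,\,0\}$, we obtain
\begin{equation}\label{eq:single}
\hat\E R_{f,g}\le\hat\E\max_jc'(t_{s,j})+o(1).
\end{equation}

\textbf{Bounding the single-label term.} Order the labels so that their values are $c'_1\ge\dots\ge c'_k$, and let $c'_{k+1}=0$. Let $H_h$ be the set of the first $h$ labels. If $x_t$ attains $c_g(t)$, then Lemma~\ref{lem:typical}(a) gives
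\[
Dc'(t)\le|g^{-1}(t)\cap\cY(x_t)|.
\]
These sets are disjoint for different $t$. By Lemma~\ref{lem:typical}(c), with $\zeta=2N^{-1/4}$,
\begin{equation}\label{eq:partial}
c'_1+\dots+c'_h\le\frac{\Gamma(h)+\zeta}{\nu}\qquad\forall h.
\end{equation}
Let $\gamma_h=\Gamma(h)-\Gamma(h-1)=(1-e^{-\nu})e^{-\nu(h-1)}$ for $1\le h\le k$, and let $\gamma_{k+1}=0$. This sequence decreases. By \eqref{eq:hit} and summation by parts,
\[
\hat\E\max_jc'(t_{s,j})=\sum_{h=1}^k(c'_h-c'_{h+1})\,\hat\E\chi_{H_h}\le\sum_{h=1}^kc'_h\gamma_h+\frac2D .
\]
Summing by parts again and using \eqref{eq:partial},
\[
\sum_{h=1}^kc'_h\gamma_h
\le\frac1\nu\sum_{h=1}^k(\gamma_h-\gamma_{h+1})(\Gamma(h)+\zeta)
=\frac1\nu\Big(\sum_{h=1}^k\gamma_h^2+\zeta\gamma_1\Big).
\]
Finally, $\gamma_1\le\nu$ and
\[
\sum_{h=1}^k\gamma_h^2\le\frac{(1-e^{-\nu})^2}{1-e^{-2\nu}}=\tanh(\nu/2)\le\frac\nu2 .
\]
Thus $\hat\E\max_jc'(t_{s,j})\le\frac12+\zeta+2/D$. Together with \eqref{eq:single}, this proves \eqref{eq:half}. \qed

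\section{Proof of Proposition~\ref{prop:hardacc}}\label{app:hardacc}

Use \eqref{eq:inst} with
\[
w_i=\frac1{Z\sqrt{i+N}},\qquad Z=\sum_{i=1}^D\frac1{\sqrt{i+N}}\le2N,
\]
and take the task $P(s,t)=V(t|s)/m$. Comparison with an integral gives
\[
\frac{\ln N}{Z^2}\le\sum_iw_i^2\le\frac{\ln(N+1)}{Z^2}.
\]

\textbf{Satisfiable case.} By \eqref{eq:complete}, some wrapper has $\hat V=V$. Its accuracy is
\[
\hat\E\sum_tV(t|s)^2\ge\sum_iw_i^2\ge\frac{\ln N}{Z^2}.
\]

\textbf{Unsatisfiable case.} Let $\lambda_i=w_i^2$, and define
\[
\phi_g(s)=\min\Big\{1,\ \frac3{Z^2}\max_{j\le D}\sqrt{\frac{n_g(t_{s,j})}{j}}\Big\}.
\]
Assume the conclusions of Lemma~\ref{lem:typical}, and assume \eqref{eq:uniform} for $\{\psi_{g,\lambda}\}_g$ and $\{\phi_g\}_g$. This event has probability $1-o(1)$.

Accuracy is linear in the wrapper, so it suffices to consider deterministic $f$ and $g$. The probability of a correct answer on input $s$ is
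\[
C(s)=\sum_{i,j}w_iw_j\one\{g(y_i(f(s)))=t_{s,j}\}\le1 .
\]
Let $s$ be generic for $g$. If $f(s)$ has first coordinate $s$, then (ii) gives $C(s)\le\psi_{g,\lambda}(s)$. Otherwise, (i) gives $C(s)\le\max_jw_jc_g(t_{s,j})$.

By Lemma~\ref{lem:typical}(a), for any $x$ and $t$, at most $2n_g(t)$ indices $i$ satisfy $g(y_i(x))=t$. Since $w_i\le1/(Z\sqrt i)$,
\[
c_g(t)\le\frac{2\sqrt{2n_g(t)}}{Z}\le\frac{3\sqrt{n_g(t)}}{Z}.
\]
So $C(s)\le\phi_g(s)$ in the second case. It follows that
\begin{equation}\label{eq:accsum}
\hat\E C\le\E\psi_{g,\lambda}+\E\phi_g+8N^{-3}.
\end{equation}
Lemma~\ref{lem:own} bounds the first term:
\[
\E\psi_{g,\lambda}\le\frac1{Z^2}\Big(\frac{\ln N}{N}+\frac{4\ln(N+1)}{\ln N}\Big)\le\frac5{Z^2}.
\]
For the second term, recall that each $t_{s,j}$ is uniform and that $n_g$ has mean one. For every $\xi>0$,
\[
\Pr\Big(\max_j\frac{n_g(t_{s,j})}{j}\ge\xi^2\Big)\le\sum_{j\ge1}\Pr\Big(\frac{n_g(t_{s,1})}{\xi^2}\ge j\Big)\le\frac1{\xi^2}.
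\]
Hence
\[
\E\phi_g\le\frac3{Z^2}\int_0^\infty\min\{1,\xi^{-2}\}\,d\xi=\frac6{Z^2}.
\]
Since $8N^{-3}\le1/Z^2$ for $N\ge32$, inequality \eqref{eq:accsum} gives $\Acc(W,P)\le12/Z^2$.

\textbf{The gap.} We have $\ln|\cT|\le21\ln N$. In the satisfiable case, an algorithm as in the proposition finds a wrapper with accuracy at least $300/(21Z^2)>14/Z^2$. In the unsatisfiable case, with probability $1-o(1)$, no wrapper exceeds $12/Z^2$.

Replacing $w$ by a rational probability vector within $N^{-4}$ in $\ell_1$ changes every accuracy by at most $2N^{-4}$. The remaining gap is $\Omega(N^{-2})$, so polynomially many samples from the wrapper distinguish the two cases. By Fact~\ref{fact:lc}, this implies $\mathsf{NP}\subseteq\mathsf{BPP}$. \qed

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Let $G$ have one left vertex, one right vertex, and $N$ parallel edges $e=0,\dots,N-1$. Let $|\Sigma|=N$ and $\pi_e(a)=a+e\bmod N$. Every assignment satisfies exactly one edge, so $\val(G)=1/N\le(\ln N)^{-2}$. Use \eqref{eq:inst} with $w_i=1/D$. Then \eqref{eq:half} holds with probability $1-o(1)$.

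Call $s$ \emph{separated} if the sets $t_{s,i}+\Sigma$, for $i=1,\dots,D$, are pairwise disjoint. This fails with probability at most $2ND^2/M$. By Markov's inequality, we can fix an outcome in which \eqref{eq:half} holds and all but a $1/N$ fraction of the inputs are separated. Restrict $V$ to the separated inputs, and leave $W$ unchanged. The average in \eqref{eq:half} grows by a factor of at most $1/(1-1/N)$. Hence $\Fid(W,V)\le\frac12+o(1)$.

Let $p(\cdot|s)$ be uniform on $\{s\}\times\Sigma$, and let $r(\cdot|y)$ be uniform on $y-\Sigma$. Set
\[
z\big(s,(s,a),y_i(s,a),t_{s,i}\big)=\frac1N\qquad\forall s,a,i,
\]
and let $z$ be zero elsewhere. By separation, $s$ and $y$ determine $i$, and hence $t$. They also determine $a$, because each $\pi_e$ is a bijection. So each sum in \eqref{eq:adm} has at most one nonzero term, and when it has one, the right side equals $1/N$. The triple is therefore admissible. Finally,
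\[
V_z(t_{s,i}|s)=\sum_{a\in\Sigma}\frac1D\cdot\frac1N=\frac1D=V(t_{s,i}|s).
\]
Thus $V_z=V$ and $\LP(W,V)=1$. Taking $N$ large completes the proof. \qed

\end{document}
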